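\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[2]

\title[The effective temperature of truncated circular ensembles]{On the effective temperature of truncations of the circular orthogonal and symplectic ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $m$ eigenvalues left when $k$ rows and columns are deleted from a matrix in the circular orthogonal or symplectic ensemble. For all $m$ and $k$, we bound their joint density above and below, with the optimal constant, by the Boltzmann weights of two explicit Coulomb gases with image charges. The upper gas has inverse temperature $1+\frac1k$ in the orthogonal case and $2$ in the symplectic case. When $k$ is fixed, or $k\to\infty$ with $k=o(m)$, we show that the upper gas governs the large deviations of the empirical spectral measure. In particular, for fixed $k$ and $0<r<1$, a truncation of the circular orthogonal ensemble has spectral radius at most $r$ with probability $r^{(1+1/k+o(1))m^2/2}$. In the orthogonal case we also obtain a concentration inequality for the spectral measure which is uniform in $m$ and $k$.
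\end{abstract}

\maketitle

\section{Introduction}

Let $S$ be an $n\times n$ random matrix from Dyson's circular orthogonal ($\beta=1$), unitary ($\beta=2$) or symplectic ($\beta=4$) ensemble. Write $n=m+k$, let $T$ be the top-left $m\times m$ block of $S$, and let $z_1,\ldots,z_m$ be its eigenvalues, which lie in the unit disc $\D$. For $\beta=2$, \.Zyczkowski and Sommers \cite{ZS} found that their joint density is proportional to
\[\prod_{i<j}|z_i-z_j|^2\prod_{j}(1-|z_j|^2)^{k-1},\]
so that they form a two-dimensional Coulomb gas at inverse temperature $2$. Petz and R\'effy \cite{PR} deduced a large deviation principle when $\frac mn\to\alpha\in(0,1)$. Meckes and Stewart \cite{MS} combined the same formula with the method of Chafa\"i, Hardy and Ma\"ida \cite{CHM} to prove a concentration inequality at fixed $m$ and $n$.

In physical terms, $T$ describes one time step in a chaotic cavity with $k$ open channels, and the $z_j$ are its resonances; see \cite{FS} for a survey. A cavity with time-reversal symmetry has $\beta=1$ or $\beta=4$, and here much less is known. For $k=1$, Killip and Kozhan \cite{KK} showed that the density is
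\begin{equation}\label{E:KK}
\Big(\frac{\beta}{2\pi}\Big)^m\prod_{i<j}|z_i-z_j|^2|1-z_i\bar z_j|^{\beta-2}\prod_j(1-|z_j|^2)^{\frac\beta2-1},
\end{equation}
which they interpreted as a gas in a dielectric medium. The direct repulsion has exponent $2$, and $\beta$ enters only through image charges. Accordingly, the limiting process inside the disc does not depend on $\beta$, as Li, Liu and Najnudel \cite{LLN} proved. If instead $k\to\infty$ with $m$ fixed, then $T$ rescales to a complex symmetric or self-dual Gaussian matrix. Xiao, Chen and Ryu \cite{XCR} recently identified the eigenvalue densities of those matrices with Calogero scattering states. There, distant eigenvalues repel with exponent $\beta$, but the interaction is not a sum over pairs.

One may therefore ask whether any Coulomb gas describes the resonances for $k\ge2$, and if so, whether its inverse temperature is $2$ or $\beta$. We show that for $k=o(m)$ there is such a gas at the level of large deviations, and that in the orthogonal case its inverse temperature depends on the number of channels.

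Put $\theta=\frac\beta2$. For $b>0$ and $\bz\in\D^m$, let
\begin{equation}\label{E:q}
q_b(\bz)=\gamma_1\cdots\gamma_m\prod_{i<j}|z_i-z_j|^b\,|1-z_i\bar z_j|^{\beta-b}\prod_{j}(1-|z_j|^2)^{\theta k-1},
\end{equation}
where
\[\gamma_j=\frac{\Gamma(1+\theta)\,\Gamma(1+\theta(j+k-1))}{\pi\,\Gamma(\theta k)\,\Gamma(1+\theta j)}.\]
This is the Boltzmann weight of a gas at inverse temperature $b$ with image charges. It is decreasing in $b$, and for $\beta=2$ the eigenvalue density is exactly $q_2$. Our first result is a pointwise comparison for the other two ensembles.

\begin{thm}\label{T:compare}
For all $m,k\ge1$, the eigenvalues of $T$, listed in random order, have a density $p_m$ on $\D^m$. Almost everywhere,
\[q_2\le p_m\le q_{1+\frac1k}\quad\text{if }\beta=1,\qquad\qquad q_{4-\frac2k}\le p_m\le q_2\quad\text{if }\beta=4.\]
\end{thm}

For $k=1$ the two sides agree and give \eqref{E:KK}. For every $k$, their ratio tends to $1$ as the $z_j$ approach distinct points of the unit circle, so the constant in \eqref{E:q} cannot be improved on either side.

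Our main result is that for $k=o(m)$ the upper bounds are sharp at exponential scale. For $z,w\in\overline\D$, let
\[G(z,w)=\log\left|\frac{1-z\bar w}{z-w}\right|,\qquad H(z,w)=\log\frac1{|1-z\bar w|},\]
with $G=0$ if either point is on the circle. Write $\cG(\mu)=\iint G\,d\mu\,d\mu$ for the Green energy of $\mu$, and
\[\cH(\mu)=\iint H\,d\mu\,d\mu=\sum_{l\ge1}\frac1l\Big|\int z^l\,d\mu\Big|^2.\]

\begin{thm}\label{T:ldp}
Let $m\to\infty$, and suppose that either $k$ is fixed, or $k\to\infty$ with $k=o(m)$. Set
\[b=\begin{cases}1+\frac1k,&\beta=1,\ k\text{ fixed};\\ 1,&\beta=1,\ k\to\infty;\\ 2,&\beta=4.\end{cases}\]
Then $\hat\mu_m=\frac1m\sum_j\delta_{z_j}$ satisfies a large deviation principle in the probability measures on $\overline\D$, with the weak topology, at speed $m^2$ and with good rate function
\[I(\mu)=\frac b2\,\cG(\mu)+\frac\beta2\,\cH(\mu).\]
\end{thm}

Thus there are two temperatures. Dyson's index $\beta$ sets the price of rearranging eigenvalues along the circle, while $b$ sets the price of pulling them into the disc. The second can be read off from the probability of a spectral gap, which is the case $t=1$ below.

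\begin{cor}\label{C:gap}
In the setting of Theorem \ref{T:ldp}, for $0<r<1$ and $0<t\le1$,
\[\lim_{m\to\infty}\frac1{m^2}\log\P\big[\#\{j:|z_j|\le r\}\ge tm\big]=\frac b2\,t^2\log r.\]
\end{cor}

Since Theorem \ref{T:compare} has no restriction on $k$, it also makes the Coulomb gas method of \cite{CHM,MS} available for every truncation of the circular orthogonal ensemble.

\begin{thm}\label{T:conc}
Let $\beta=1$, $1\le m<n$ and $\alpha=\frac mn$. Let $\tilde\mu_m$ be the empirical spectral measure of $\alpha^{-1/2}T$, and let $\mu_\alpha$ have density $\frac{1-\alpha}{\pi(1-\alpha|z|^2)^2}$ on $\D$. There are absolute constants $c,C>0$ such that for all $t>0$,
\[\P\big[d_{BL}(\tilde\mu_m,\mu_\alpha)\ge t\big]\le\exp\{-cm^2t^2+2m\log m+Cm\}.\]
\end{thm}

It is helpful to sort these results by the size of $k$.
\begin{enumerate}
\item $k$ fixed. For $\beta=1$, an optimal way to bring eigenvalues inside is $k$ at a time, by making a symmetric $k\times k$ matrix small. Such a matrix has $k(k+1)$ real parameters, while two clusters contain $k^2$ pairs of eigenvalues, and $b$ is the ratio of these numbers. For $\beta=4$, the additional channels do not change the rate function.
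\item $k\to\infty$ with $k=o(m)$. For $\beta=1$ the image charges disappear, and $I$ is half the logarithmic energy. For $\beta=4$ they remain, and a spectral gap costs half of what a gas at inverse temperature $4$ would predict.
\item $k$ of order $m$ or larger. Theorems \ref{T:compare} and \ref{T:conc} apply, but we do not prove a large deviation principle.
\end{enumerate}

All of the results rest on an exact recursion for the density (Proposition \ref{P:rec}). It expresses the cost of adding an eigenvalue at $w$ through the singular values of $(T-w)(1-\bar wT)^{-1}$. We prove it with spherical functions, which Kieburg and K\"osters \cite{KiKo} used to pass between singular values and eigenvalues for bi-unitarily invariant matrices. The lower bound in Theorem \ref{T:ldp} needs a separate argument for each ensemble: a random version of the Schur--Nevanlinna algorithm for $\beta=1$, and subharmonicity for $\beta=4$.

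\medskip
\noindent{\bf Definitions and notation.}
From now on $\beta\in\{1,4\}$, and $\F$ is $\R$ or the quaternions, respectively. For $\beta=1$, $X^\sharp$ is the transpose of $X$. For $\beta=4$, the entries of $S$ and $T$ are complex $2\times2$ blocks, and $X^\sharp=\Omega X^{\mathsf T}\Omega^{-1}$, where $\Omega$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Eigenvalues and singular values then occur in equal pairs, and each pair is counted once. In both cases $S=U^\sharp U$ with $U$ a Haar unitary matrix.

Almost surely the $z_j$ are distinct, because their discriminant is a nonzero real-analytic function of $U$. Almost surely they lie in the open disc, because an eigenvector of $S$ is uniform on the sphere of $\F^n$ and so does not vanish in the last $k$ coordinates.

The distance $d_{BL}(\mu,\nu)$ is the supremum of $|\int\psi\,d(\mu-\nu)|$ over $1$-Lipschitz functions with $|\psi|\le1$. The logarithmic energy is $\energy(\mu)=-\iint\log|z-w|\,d\mu\,d\mu$, so $\energy=\cG+\cH$ for probability measures on $\overline\D$. Area measure is $dA$, and $\|\cdot\|$ is the operator norm. For $w\in\D$ we write
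\[\phi_w(z)=\frac{z-w}{1-\bar wz},\]
and we apply $\phi_w$ to matrices by the functional calculus.

We use three classical facts.

\smallskip
\emph{Singular values} (\cite[Section II.A]{Bee}, \cite[Section 3.8]{For}). In law, $T=U\Sigma U^\sharp$, where $U$ is Haar unitary and independent of the diagonal matrix $\Sigma$ of singular values. Exactly $\min(m,k)$ singular values differ from $1$, and their squares have density on $[0,1]^{\min(m,k)}$ proportional to
\begin{equation}\label{E:jacobi}
\prod_{i<j}|y_i-y_j|^\beta\prod_i(1-y_i)^{\theta(|m-k|+1)-1}.
\end{equation}
Equivalently, the spectrum of $\Sigma^2$ is distributed as that of $1-YY^*$, where $Y$ is uniform in the operator-norm unit ball of $\F^{m\times k}$.

\smallskip
\emph{M\"obius covariance} (Hua's Poisson kernel; see \cite{Bro}). If $V=V^\sharp$ and $\|V\|<1$, then the map
\[S\mapsto-V+(1-VV^*)^{1/2}S(1-V^*S)^{-1}(1-V^*V)^{1/2}\]
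has Jacobian $\big(\det(1-VV^*)/|\det(1-V^*S)|^2\big)^{\theta(n-1)+1}$ with respect to the circular ensemble. For $V=wI_m\oplus0$ the top-left block of the image is $\phi_w(T)$. Hence, with $d_m=\theta(m+k-1)+1$,
\begin{equation}\label{E:mobius}
\E\,\psi(T)=\E\big[\psi(\phi_w(T))J_m(T,w)\big],\qquad J_m(T,w)=\prod_{j=1}^m|\phi_w'(z_j)|^{d_m}.
\end{equation}

\smallskip
\emph{Jack polynomials} (\cite[Section VI.10 and Chapter VII]{Mac}, \cite[Chapter XI]{FK}). Let $P_\lambda$ be the monic Jack polynomials with parameter $1/\theta$, indexed by partitions with at most $m$ parts. They form a basis of the symmetric polynomials in $m$ variables, are stable under setting a variable to zero, and satisfy $P_{\lambda+1}=z_1\cdots z_mP_\lambda$. Here $\lambda+a$ means $(\lambda_1+a,\ldots,\lambda_m+a)$. Put
\[x_j=\lambda_j+\theta(m-j)+1,\qquad h(x)=\frac{\Gamma(x+\theta)\Gamma(x-\theta+1)}{\Gamma(x)\Gamma(x+1)},\qquad Z_m=\frac{\Gamma(1+\theta m)}{m!\,\Gamma(1+\theta)^m}.\]
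For the eigenvalues of the $m\times m$ circular ensemble, the $P_\lambda$ are orthogonal, with squared norms
\begin{equation}\label{E:norm}
N_m(\lambda)=Z_m^{-1}\prod_{i<j}h(x_i-x_j).
\end{equation}
For a matrix $X$, let $P_\lambda(X)$ be the value of $P_\lambda$ at its eigenvalues. If $X=\ell\ell^*$ is the Cholesky factorization of a positive matrix over $\F$, with $\ell$ lower triangular, put $\Delta_\lambda(X)=\prod_j\ell_{jj}^{2\lambda_j}$. Then $P_\lambda(X)/P_\lambda(I)$ is the average of $\Delta_\lambda(OXO^*)$ over the unitary group of $\F^m$.

Finally, under $X\mapsto UXU^\sharp$, the polynomials on $\{X=X^\sharp\}$ split into inequivalent irreducible subspaces, one containing each $P_\lambda$. The reproducing kernel of that subspace at $(\Sigma,\Sigma)$ is a constant multiple of $P_\lambda(\Sigma^2)$. Schur orthogonality, normalized at $\Sigma=I$, therefore gives
\begin{equation}\label{E:schur}
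\E_U\Big[P_\lambda(U\Sigma U^\sharp)\overline{P_{\lambda'}(U\Sigma U^\sharp)}\Big]=\delta_{\lambda\lambda'}N_m(\lambda)\frac{P_\lambda(\Sigma^2)}{P_\lambda(I)}.
\end{equation}

\section{Proofs of the Main Results}

We first prove the recursion and Theorem \ref{T:compare}. Let $\sigma_1,\ldots,\sigma_k$ be the $k$ smallest singular values of $T$, padded with ones if $k>m$. Define
\[f(T)=\E_v\Big(\sum_{i=1}^k\frac{|v_i|^2}{\sigma_i^2}\Big)^{\theta-1},\qquad v\text{ uniform on the unit sphere of }\F^k.\]
Also let $g(x)=\Gamma(x)/\Gamma(x+\theta k)$ and $A_m=\prod_{j=0}^{m-1}g(1+\theta j)$. Direct substitution shows that
\begin{equation}\label{E:gamma}
\gamma_{m+1}=\frac{Z_mA_m}{\pi(m+1)\Gamma(\theta k)Z_{m+1}A_{m+1}}.
\end{equation}

\begin{lemma}\label{L:moments}
For $a>-1$,
\begin{align}
\E\Big[P_\lambda(\bz)\overline{P_{\lambda'}(\bz)}\prod_j|z_j|^{2a}\Big]&=\delta_{\lambda\lambda'}\frac{N_m(\lambda)}{A_m}\prod_jg(x_j+a),\label{E:mom1}\\
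\E\Big[P_\lambda(\bz)\overline{P_{\lambda'}(\bz)}f(T)\prod_j|z_j|^{\beta}\Big]&=\delta_{\lambda\lambda'}\frac{N_m(\lambda)}{A_m}\prod_jg(x_j+\theta)h(x_j+\theta).\label{E:mom2}
\end{align}
\end{lemma}

\begin{proof}
Both weights are functions of $\Sigma$. By \eqref{E:schur}, it suffices to compute $\E\Delta_{\lambda+a}(X)$ and $\E[\Delta_{\lambda+\theta}(X)f]$ for $X=1-YY^*$. For a real vector $\lambda$ with entries greater than $-1$, put
\[\mathcal I_k(\lambda)=\pi^{-\theta mk}\int_{\|Y\|<1}\Delta_\lambda(1-YY^*)\,dY,\qquad \mathcal I_0=1.\]
When $Y$ is a single column $y$, substitute $y_j=t_j\prod_{i<j}(1-|t_i|^2)^{1/2}$, with each $t_j$ in the unit ball of $\F$. Then $\Delta_\lambda(1-yy^*)=\prod_j(1-|t_j|^2)^{\lambda_j}$, and the Jacobian is $\prod_j(1-|t_j|^2)^{\theta(m-j)}$. Thus $\mathcal I_1(\lambda)=\prod_j\Gamma(x_j)/\Gamma(x_j+\theta)$.

In general, write $Y=(Y',\ell y)$, where $Y'$ has $k-1$ columns, $X'=1-Y'Y'^*=\ell\ell^*$, and $|y|<1$. The Jacobian is $(\det X')^\theta$, and $\Delta_\lambda(X)=\Delta_\lambda(X')\Delta_\lambda(1-yy^*)$. By induction,
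\[\mathcal I_k(\lambda)=\mathcal I_{k-1}(\lambda+\theta)\,\mathcal I_1(\lambda)=\prod_jg(x_j).\]
Since $\mathcal I_k(0)=A_m$, this proves \eqref{E:mom1}.

The $\sigma_i^2$ correspond to the eigenvalues of $1-Y^*Y$, so $f=\E_v\big(v^*(1-Y^*Y)^{-1}v\big)^{\theta-1}$. Multiplying $Y$ on the right by a unitary matrix over $\F$ preserves both $X$ and the law of $Y$, so we may take $v$ to be the last basis vector. By the Schur complement formula, the last diagonal entry of $(1-Y^*Y)^{-1}$ is $(1-|y|^2)^{-1}$. Therefore
\[A_m\,\E[\Delta_{\lambda+\theta}(X)f]=\mathcal I_{k-1}(\lambda+2\theta)\,\mathcal I_1(\lambda+1)=\prod_j\frac{\Gamma(x_j+2\theta)\,\Gamma(x_j+1)}{\Gamma(x_j+\theta+\theta k)\,\Gamma(x_j+\theta+1)},\]
and the $j$th factor is $g(x_j+\theta)h(x_j+\theta)$.
\end{proof}

\begin{prop}\label{P:rec}
Fix $k\ge1$. The densities $p_m$ exist, and for almost every $(\bz,w)\in\D^m\times\D$,
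\[p_{m+1}(\bz,w)=\gamma_{m+1}\,p_m(\bz)\,(1-|w|^2)^{\theta k-1}\prod_{j=1}^m|w-z_j|^\beta\;\E\big[f(\phi_w(T))\,\big|\,\bz\big].\]
Here $T$ has size $m$, and for $m=0$ we set $p_0=f=1$.
\end{prop}

\begin{proof}
Let $Q$ be the law of the eigenvalues $(\bz,w)$ in size $m+1$, and put $d=d_{m+1}$. By \eqref{E:mobius} and rotation invariance, the measure
\[(1-|w|^2)^{-d}\prod_j(1-|z_j|^2)^{-d}\,dQ\]
is invariant under the automorphisms of $\D$, acting on all coordinates at once. Given $(\bz,w)$, choose an automorphism $\phi$ with $\phi(0)=w$ uniformly, and record $(\phi,\phi^{-1}(\bz))$. The resulting locally finite measure is left invariant in $\phi$, so it is the product of Haar measure with a measure on $\D^m$. Consequently there is a symmetric measure $\nu$ on $\D^m$ such that
\begin{equation}\label{E:disint}
\int\psi\,dQ=\int_\D\int\psi(\phi_{-w}(\zeta),w)\,(1-|w|^2)^{d-2}\prod_j|\phi_{-w}'(\zeta_j)|^{d}\,d\nu(\zeta)\,dA(w).
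\end{equation}
The weight in \eqref{E:disint} is bounded above and below for $|w|\le\frac12$ and equals $1$ at $w=0$. In particular $\nu$ is finite. Since the eigenvalues are distinct, $\nu$ gives no mass to $\{\zeta_j=0\}$.

As $\epsilon\downarrow0$, the probability measures $\frac\epsilon\pi|w|^{2\epsilon-2}dA$ on $\D$ concentrate at the origin. Suppose that the functions $\psi_\epsilon$ are uniformly bounded, and that $\psi_\epsilon(\bz,w)\to\psi(\zeta)$ as $(\epsilon,\bz,w)\to(0,\zeta,0)$ whenever all $\zeta_j\ne0$. Then \eqref{E:disint} and dominated convergence give
\begin{equation}\label{E:residue}
\epsilon\int|w|^{2\epsilon-2}\psi_\epsilon\,dQ\longrightarrow\pi\int\psi\,d\nu.
\end{equation}

We use this to compute the moments of $\nu$. Write $z_{m+1}=w$. Given $\lambda$ with at most $m$ parts, let $\kappa=(\lambda_1+1,\ldots,\lambda_m+1,0)$, and define $\kappa'$ from $\lambda'$ in the same way. On the hyperplane $z_j=0$ we have $P_\kappa=P_\lambda((z_i)_{i\ne j})\prod_{i\ne j}z_i$. Hence
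\[\frac{P_\kappa(z_1,\ldots,z_{m+1})}{z_1\cdots z_{m+1}}=\sum_{j=1}^{m+1}\frac{P_\lambda((z_i)_{i\ne j})}{z_j}+\text{a polynomial}.\]
Insert this expansion and its analogue for $\kappa'$ in $\epsilon\int P_\kappa\overline{P_{\kappa'}}\prod_j|z_j|^{2\epsilon-2}\,dQ$. By \eqref{E:residue} and symmetry, each of the $m+1$ terms containing $|z_j|^{-2}$ tends to $\pi\int P_\lambda\overline{P_{\lambda'}}\,d\nu$. All other terms tend to zero, again by \eqref{E:residue}. For instance, on $\{|w|\le|z_i|\}$ we have $|wz_i|^{-1}=|w|^{-2}\min(1,|w/z_i|)$, and the last factor has limit $0$.

On the other hand, the same integral is given by \eqref{E:mom1} in size $m+1$, with $a=\epsilon-1$. The parameters attached to $\kappa$ are $(x_1+\theta+1,\ldots,x_m+\theta+1,1)$, and $\epsilon g(\epsilon)\to1/\Gamma(\theta k)$. Using \eqref{E:norm}, we obtain
\[\pi(m+1)\int P_\lambda\overline{P_{\lambda'}}\,d\nu=\delta_{\lambda\lambda'}\frac{Z_mN_m(\lambda)}{Z_{m+1}A_{m+1}\Gamma(\theta k)}\prod_{j=1}^mh(x_j+\theta)g(x_j+\theta).\]
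By the Stone--Weierstrass theorem, these moments determine a finite symmetric measure on $\overline\D^m$. Comparing with \eqref{E:mom2} and \eqref{E:gamma}, we conclude that
\[\int\psi\,d\nu=\gamma_{m+1}\E\Big[\psi(\bz)f(T)\prod_j|z_j|^\beta\Big].\]

Substitute this in \eqref{E:disint}, and for each $w$ apply \eqref{E:mobius} in size $m$. Since $d-d_m=\theta$,
\[\int\psi\,dQ=\gamma_{m+1}\int_\D(1-|w|^2)^{d-2}\,\E\Big[\psi(\bz,w)f(\phi_w(T))\prod_j\frac{|\phi_w(z_j)|^{\beta}}{|\phi_w'(z_j)|^{\theta}}\Big]dA(w).\]
The $j$th factor equals $|w-z_j|^\beta(1-|w|^2)^{-\theta}$, and $d-2-\theta m=\theta k-1$. Both assertions follow by induction on $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:compare}]
The weights $q_b$ satisfy the recursion of Proposition \ref{P:rec} with the conditional expectation replaced by $\Pi^{b-\beta}$, where $\Pi=\prod_j|\phi_w(z_j)|$. At most $k$ singular values of $\phi_w(T)$ differ from $1$, so its $k$ smallest ones satisfy $\sigma_1\cdots\sigma_k=\Pi$. It remains to bound $f$ in terms of this product.

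Let $\beta=1$ and $\sigma=\diag(\sigma_1,\ldots,\sigma_k)$. Computing the volume of the ellipsoid $\{x\in\R^k:|\sigma^{-1}x|\le1\}$ in polar coordinates gives $\E_v|\sigma^{-1}v|^{-k}=\Pi$. By Jensen's inequality,
\[\Pi\le\min_i\sigma_i\le f=\E_v|\sigma^{-1}v|^{-1}\le\Pi^{1/k}.\]
If $\beta=4$, then $f=\frac1k\sum_i\sigma_i^{-2}$, and so $\Pi^{-2/k}\le f\le\Pi^{-2}$. Induction on $m$ completes the proof.
\end{proof}

We turn to Theorem \ref{T:ldp}. Most of the work is in the following lower bound.

\begin{prop}\label{P:lower}
In the setting of Theorem \ref{T:ldp}, let $\mu$ be a probability measure with bounded density and compact support in $\D$. Let $\mathcal O$ be a weak neighborhood of $\mu$, and let $\mathcal U$ be a neighborhood of its support. Then
\[\liminf_{m\to\infty}\frac1{m^2}\log\P\big[\hat\mu_m\in\mathcal O,\ z_1,\ldots,z_m\in\mathcal U\big]\ge-I(\mu).\]
\end{prop}

Both cases use the transfer function of $S$. For a contraction $M$ and $z\in\D$, let $s_M(z)$ be the least singular value of $\phi_z(M)$. It vanishes exactly at the eigenvalues of $M$ and is invariant under unitary similarity. Moreover $s_{\phi_w(M)}(\phi_w(z))=s_M(z)$, because $\phi_{\phi_w(z)}\circ\phi_w$ is a unimodular multiple of $\phi_z$.

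\begin{lemma}\label{L:transfer}
Let $S=\left(\begin{smallmatrix}T&S_{12}\\S_{21}&S_{22}\end{smallmatrix}\right)$ be unitary, and put $W(z)=S_{22}+S_{21}(z-T)^{-1}S_{12}$.
\begin{enumerate}
\item[(a)] If $z\in\D$ is not an eigenvalue of $T$, then $W(z)$ and $\phi_z(T)^{-1}$ have the same singular values, apart from ones, and $\|W(z)\|=1/s_T(z)$.
\item[(b)] If $\sigma$ is a contraction of the size of $S_{22}$ and $M=\diag(I,\sigma)S$, then
\[s_M(z)\ge|z|\,s_T(z)-\|\sigma\|\qquad(z\in\D).\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any contraction $M$ with $z-M$ invertible, expanding gives
\begin{equation}\label{E:defect}
\phi_z(M)^{-1}\big(\phi_z(M)^{-1}\big)^*=1+(1-|z|^2)(z-M)^{-1}(1-MM^*)\big((z-M)^{-1}\big)^*.
\end{equation}
Let $K=(z-T)^{-1}S_{12}$. For $M=T$ the right side is $1+(1-|z|^2)KK^*$. Since $S(Kx,x)=(zKx,Wx)$ and $S$ is unitary, we also have $W^*W=1+(1-|z|^2)K^*K$. This proves (a).

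For (b), we may assume that $s_T(z)>0$ and $\delta:=|z|-\|\sigma\|\|W\|>0$. Then $z-\sigma W$ is invertible, and so is $z-M$. If $|y|\le1$, then $(z-M)^{-1}(0,y)=(Kx,x)$, where $x=(z-\sigma W)^{-1}y$ has norm at most $1/\delta$. Thus
\[(1-|z|^2)\big(|Kx|^2+|x|^2\big)=|Wx|^2-|z|^2|x|^2\le\frac{\|W\|^2-|z|^2}{\delta^2}.\]
Because $1-MM^*\le\diag(0,I)$ and $\delta\le|z|$, \eqref{E:defect} yields $s_M(z)^{-2}\le\|W\|^2/\delta^2$. This is (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lower} for $\beta=1$]
We begin with two observations. First, in any size, the singular values of $T$ that differ from $1$ satisfy
\begin{equation}\label{E:small}
\P[\text{all of them are at most }t]\ge(t/4)^{k(k+1)},\qquad0<t<1.
\end{equation}
If $m\ne k$, the exponent of $1-y_i$ in \eqref{E:jacobi} is nonnegative, and the substitution $y\mapsto t^2y$ gives the lower bound $t^{k(k+1)}$. If $m=k$, the exponent is $-\frac12$, and the substitution gives the lower bound $t^{k(k+1)}\E|\det Y|$. The event $\|Y-\frac12I\|\le\frac14$ has probability $4^{-k^2}$, and on it $|\det Y|\ge4^{-k}$.

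Second, $U\Sigma U^\sharp$ is unitarily similar to $\Sigma U^\sharp U$. Up to unitary similarity, a truncation of size $m+k$ can therefore be sampled from a truncation $T$ of size $m$ as follows. Complete $T$ to a circular orthogonal matrix $S$ of size $m+k$, using the conditional law, and set
\[T^+=\diag(I_m,\sigma)S.\]
Here $\sigma$ is an independent diagonal matrix, distributed as the $k$ nontrivial singular values in size $m+k$.

Now write $m=m_0+kL$ with $1\le m_0\le k$, so that $L\to\infty$, and put $m_l=m_0+kl$. Implied constants below depend only on $\mu$. Choose $w_0,\ldots,w_L$ in the support of $\mu$, at mutual distances at least $L^{-2}$, such that their empirical measure tends to $\mu$ and
\begin{equation}\label{E:points}
\frac2{L^2}\sum_{j<l}G(w_j,w_l)\to\cG(\mu),\qquad\frac2{L^2}\sum_{j<l}H(w_j,w_l)\to\cH(\mu).
\end{equation}
Such points exist: an i.i.d.\ sample from $\mu$ violates the separation with probability $O(L^{-2})$, and satisfies the limits in probability by the law of large numbers for $U$-statistics. Number the points, starting from the last, so that for each $l$ the product $\prod_{j\le l,\,j\ne i}|\phi_{w_j}(w_i)|$ is minimized over $i\le l$ at $i=l$. Let
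\[a_l=\prod_{j<l}|\phi_{w_j}(w_l)|,\qquad t_l=L^{-6}a_l,\qquad B_l(z)=\prod_{j\le l}|\phi_{w_j}(z)|.\]
Let $D_i$ be the open disc of radius $L^{-4}$ about $w_i$, and let $D^*=\D\setminus\bigcup_{i\le L}D_i$.

For $z\in\partial D_i$ we have $|\phi_{w_i}(z)|\ge\frac12L^{-4}$, and $|\phi_{w_j}(z)|=(1+O(L^{-2}))|\phi_{w_j}(w_i)|$ for $j\ne i$. For large $L$, the numbering thus gives $B_l\ge\frac14L^{-4}a_l$ on $\partial D_0\cup\cdots\cup\partial D_l$. Since $B_l=1$ on the unit circle, the minimum principle extends this bound to $D^*$. That is,
\begin{equation}\label{E:minimum}
2t_l\le8L^{-2}B_l\quad\text{on }D^*.
\end{equation}

Let $\cA_l$ be the set of contractions of size $m_l$ which have $m_0$ eigenvalues in $D_0$, have $k$ eigenvalues in each of $D_1,\ldots,D_l$, and satisfy
\[s_T\ge\big(1-8(l+1)L^{-2}\big)B_l\quad\text{on }D^*.\]
For large $L$ the right side is positive for all $l\le L$, and $\cA_L$ is contained in the event of the proposition.

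If $T$ has size $m_0$ and $\|T\|\le t_0$, then $s_T(z)\ge|z|-2t_0$. By \eqref{E:minimum}, $\phi_{-w_0}(T)\in\cA_0$. So \eqref{E:mobius} and \eqref{E:small} give $\log\P[\cA_0]\ge-O(k^2\log L)$.

Next let $T\in\cA_{l-1}$ and $w=w_l$. Form $T'=\phi_{-w}\big(\phi_w(T)^+\big)$, and suppose that $\|\sigma\|\le t_l$. By Lemma \ref{L:transfer}(b),
\[s_{T'}(z)\ge|\phi_w(z)|\,s_T(z)-t_l,\]
which with \eqref{E:minimum} is the inequality required in $\cA_l$. It remains true while $\sigma$ is scaled down to $0$, so no eigenvalue crosses any $\partial D_i$ during this deformation. At $\sigma=0$, the eigenvalues of $T'$ are those of $T$ together with $k$ copies of $w$. Hence $T'\in\cA_l$. Apply \eqref{E:mobius} in sizes $m_l$ and $m_{l-1}$, noting that $J_{m_l}(\phi_w(T'),-w)=J_{m_l}(T',w)^{-1}$. This gives
\begin{equation}\label{E:step}
\P[\cA_l]\ge\P[\cA_{l-1}]\,\Big(\frac{t_l}4\Big)^{k(k+1)}\inf_{T\in\cA_{l-1},\,T'\in\cA_l}\frac{J_{m_{l-1}}(T,w)}{J_{m_l}(T',w)}.
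\end{equation}

To estimate the ratio, put $\chi(z)=\log|\phi_w'(z)|=\log(1-|w|^2)+2H(z,w)$ and
\[\Lambda=m_0\chi(w_0)+k\sum_{1\le j<l}\chi(w_j)=m_{l-1}\log(1-|w|^2)+2k\sum_{j<l}H(w_j,w)+O(k).\]
Moving each eigenvalue to the center of its disc changes the logarithm of the ratio by $O(m^2L^{-4})=O(k^2)$. Since $d_{m_l}-d_{m_{l-1}}=\frac k2$, $d_{m_l}=\frac12(m_{l-1}+2k+1)$ and $\chi(w)=-\log(1-|w|^2)$, that logarithm equals
\[-\frac k2\Lambda-kd_{m_l}\chi(w)+O(k^2)=-k^2\sum_{j<l}H(w_j,w_l)+O(k^2).\]
Multiplying the inequalities \eqref{E:step}, we find that
\[\log\P[\cA_L]\ge-k(k+1)\sum_{j<l}G(w_j,w_l)-k^2\sum_{j<l}H(w_j,w_l)-O(k^2L\log L).\]
As $m\sim kL$, \eqref{E:points} shows that the right side is $-m^2(I(\mu)+o(1))$.
\end{proof}

For $\beta=4$ we work with the ratio $R_m=p_m/q_2$. It turns out to be controlled by its value at a single point.

\begin{lemma}\label{L:ratio}
For $\beta=4$, the functions $R_m$ have continuous symmetric versions on $\D^m$ with the following properties:
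\begin{enumerate}
\item[(a)] $0\le R_{m+1}(\bz,w)\le R_m(\bz)\le1$;
\item[(b)] in each variable, $\log R_m$ is subharmonic or identically $-\infty$;
\item[(c)] $\displaystyle R_m(0,\ldots,0)=\prod_{l=1}^{m-1}(l+1)\binom{l+2k-1}{l}^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{L:transfer}(a), $f(\phi_w(T))=\frac1{2k}\|W(w)\|_{HS}^2$, where $W$ is viewed as a complex $2k\times2k$ matrix. The matrix $(w-T)\Omega$ is antisymmetric, so the Pfaffian form of Cramer's rule shows that $W(w)\prod_j(w-z_j)$ is a polynomial in $w$ of degree at most $m$. Its coefficients are bounded, since $W$ is unitary on the circle. Proposition \ref{P:rec} now reads
\[R_{m+1}(\bz,w)\prod_j|1-\bar z_jw|^2=\frac{R_m(\bz)}{2k}\,\E\Big[\Big\|W(w)\prod_j(w-z_j)\Big\|_{HS}^2\,\Big|\,\bz\Big].\]
The right side has the form $\sum_{i,j=0}^mc_{ij}w^i\bar w^j$ with $(c_{ij})$ positive semidefinite.

Thus the bounded symmetric function $\tilde R_m=R_m\prod_{i<j}|1-z_i\bar z_j|^2$ is, in each variable separately, almost everywhere a polynomial of bounded degree in that variable and its conjugate. It is fixed by the $L^2$ projection onto such polynomials in each variable, hence by the product of these projections. So it has a polynomial version. (The analogous polynomial structure in the Gaussian case appears in \cite{XCR}.) Positive semidefiniteness extends to all $\bz$ by continuity. The logarithm of a sum of squared moduli of holomorphic functions is subharmonic, and $\log|1-\bar z_jw|$ is harmonic in $w$, which proves (b). Part (a) is the inequality $f\le\Pi^{-2}$ from the proof of Theorem \ref{T:compare}.

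For (c), let $e_1,\ldots,e_m$ be the elementary symmetric functions of $\bz$. Their joint density is
\[\varrho(e_1,\ldots,e_m)=m!\,\gamma_1\cdots\gamma_m\,\tilde R_m(\bz)\prod_j(1-|z_j|^2)^{2k-1}.\]
Extended by zero, it is continuous and compactly supported on $\C^m$. For $\lambda$ with at most $j$ parts, regard $P_\lambda$ in $j$ variables as a polynomial in $e_1,\ldots,e_j$, and put
\[M_j(\lambda)=\int_{\C^j}|P_\lambda|^2\varrho(e_1,\ldots,e_j,0,\ldots,0)\,de,\qquad M_0=\varrho(0).\]
Since $\theta=2$, \eqref{E:mom1} says that $M_m(\lambda)$ is the rational function
\begin{equation}\label{E:rational}
\frac1{Z_mA_m}\prod_{i<i'}\frac{x_i-x_{i'}+1}{x_i-x_{i'}-1}\prod_i\frac1{x_i(x_i+1)\cdots(x_i+2k-1)}.
\end{equation}
We claim that for $j<m$, $\pi^{m-j}M_j(\lambda)$ is obtained from \eqref{E:rational} by deleting the denominators $x_m$ and $x_i-x_{i+1}-1$ for $j<i<m$, and then setting
\[x_i=\lambda_i+2(m-i)+1-(m-j)\quad(i\le j),\qquad x_i=m-i\quad(i>j).\]
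To pass from $j$ to $j-1$, take $\lambda_j=0$ and insert $|e_j|^{2a}$ in the integral defining $M_j(\lambda)$. The result is holomorphic for $\operatorname{Re}a>-1$, and bounded for $\operatorname{Re}a\ge0$ because $|e_j|\le1$ on the support. At nonnegative integers it equals $M_j(\lambda+a)$, a rational function of $a$. By Carlson's theorem, the two agree for all $a>-1$. Multiply by $a+1$ and let $a\downarrow-1$. The integral tends to $\pi M_{j-1}(\lambda)$. In the rational function, $a+1$ cancels the denominator $x_j-x_{j+1}-1$, or $x_m$ if $j=m$. This proves the claim.

Taking $j=0$ gives
\[\pi^m\varrho(0)=\frac{1}{Z_mA_m\Gamma(2k)}\prod_{l=1}^{m-1}l(l+1)g(l).\]
By \eqref{E:gamma}, $\pi^mm!\,\gamma_1\cdots\gamma_m=\big(Z_mA_m\Gamma(2k)^m\big)^{-1}$. Dividing proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lower} for $\beta=4$]
Let the density $\rho$ of $\mu$ be at most $K/\pi$, and let $m'=\lceil2Km\rceil$. Take $w_1,\ldots,w_{m'}$ independent and uniform on $\D$. Applying the sub-mean value inequality in one variable at a time, Lemma \ref{L:ratio} gives
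\[\E\log R_{m'}(w_1,\ldots,w_{m'})\ge\log R_{m'}(0,\ldots,0)\ge-m'\log\binom{m'+2k}{2k}=-o(m^2),\]
because $k=o(m)$. Keep each $w_i$ independently with probability $\pi\rho(w_i)/K$. For large $m$, at least $m$ points are kept with probability at least $\frac12$. Conditionally on this, the first $m$ of them form an i.i.d.\ sample $\zeta$ from $\mu$. By Lemma \ref{L:ratio}(a), discarding points can only increase the ratio, and so
\[0\le-\E\log R_m(\zeta)\le-2\,\E\log R_{m'}(w_1,\ldots,w_{m'})=o(m^2).\]

Hence $m^{-2}\log R_m(\zeta)\to0$ in probability. Also $\gamma_j\ge\gamma_1=\theta k/\pi$, the density $\rho$ is bounded, and the last product in \eqref{E:q} is $e^{-O(km)}$ on the support of $\mu^{\otimes m}$. Fix $\epsilon>0$. By the law of large numbers for $U$-statistics, with probability tending to one the empirical measure of $\zeta$ lies in $\mathcal O$ and
\[\frac{p_m(\zeta)}{\prod_j\rho(\zeta_j)}=\frac{R_m(\zeta)\,q_2(\zeta)}{\prod_j\rho(\zeta_j)}\ge e^{-m^2(I(\mu)+\epsilon)}.\]
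Integrating over this event against $\mu^{\otimes m}$ proves the proposition.
\end{proof}

The remaining steps follow the usual pattern for Coulomb gases; compare \cite{BZ,PR}. We write
\[\eta(x)=(x+k)\log(x+k)-x\log x-k\log k,\]
which is increasing and concave, with $\eta(0)=0$.

\begin{proof}[Proof of Theorem \ref{T:ldp}]
The kernel $\Phi=\frac12(bG+\beta H)$ is lower semicontinuous and bounded below on $\overline\D^2$. It is therefore an increasing limit of continuous kernels $\Phi_N\le N$. In particular $I$ is lower semicontinuous on a compact space, and so it is a good rate function.

By Stirling's formula, $\log\gamma_j\le\theta\eta(m)+O(\log n)=o(m)$, uniformly in $j\le m$. Also $\int_\D(1-|z|^2)^{\theta k-1}dA\le2\pi$. Theorem \ref{T:compare} gives $p_m\le q_b$, and the product over pairs in $q_b$ is
\[\exp\Big\{-\sum_{i\ne j}\Phi(z_i,z_j)\Big\}\le\exp\Big\{mN-m^2\iint\Phi_N\,d\hat\mu_m\,d\hat\mu_m\Big\}.\]
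For a closed set $\mathcal F$, it follows that
\[\limsup_{m\to\infty}\frac1{m^2}\log\P[\hat\mu_m\in\mathcal F]\le-\inf_{\mu\in\mathcal F}\iint\Phi_N\,d\mu\,d\mu.\]
Since $\mathcal F$ is compact, the right side tends to $-\inf_{\mathcal F}I$ as $N\to\infty$.

For the lower bound, let $I(\mu)<\infty$. Then $\energy(\mu)$ and $\cH(\mu)$ are finite, and $I=\frac b2\energy+\frac{\beta-b}2\cH$. Dilating $\mu$ by $r<1$ adds $\log\frac1r$ to $\energy$, and changes $\cH$ by an amount tending to zero as $r\uparrow1$. Convolving the result with the uniform measure on a small disc leaves $\cH$ unchanged and does not increase $\energy$. Every neighborhood of $\mu$ therefore contains measures as in Proposition \ref{P:lower} with rate at most $I(\mu)+\epsilon$, for any $\epsilon>0$. That proposition gives the lower bound for open sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:gap}]
Let $\omega_r$ be the uniform probability measure on $\{|z|=r\}$. Its Green potential equals $\log\frac1r$ on $\{|z|\le r\}$. The Green kernel is nonnegative and positive definite, so the Cauchy--Schwarz inequality gives $\cG(\mu)\ge t^2\log\frac1r$ on the closed set $\{\mu:\mu(|z|\le r)\ge t\}$. Since $\cH\ge0$, the upper bound follows.

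If $t<1$, the open set $\{\mu:\mu(|z|<r)>t\}$ contains $t'\omega_{r'}+(1-t')\omega_1$ for $t<t'<1$ and $0<r'<r$. This measure has rate $\frac b2t'^2\log\frac1{r'}$, which gives the lower bound. If $t=1$, apply Proposition \ref{P:lower} to a mollification of $\omega_{r'}$, with $\mathcal U=\{|z|<r\}$.
\end{proof}

Finally we prove the concentration inequality. We smooth the empirical measure as in \cite{CHM,MS}, and expand the energy about equilibrium as in \cite{SS}. Below, $C$ denotes absolute constants.

\begin{proof}[Proof of Theorem \ref{T:conc}]
Let $\mu^\circ$ be the image of $\mu_\alpha$ under $z\mapsto\sqrt\alpha z$. For $0\le x\le m$, it gives mass $\frac xm$ to $\{|z|^2\le\frac x{x+k}\}$. Since it is radial,
\[m^2\energy(\mu^\circ)=\int_0^mx\log\frac{x+k}x\,dx=m\eta(m)-\int_0^m\eta(x)\,dx.\]
Its potential $u(z)=\int\log|z-w|\,d\mu^\circ(w)$ is $\alpha^{-1/2}$-Lipschitz. It equals $\log|z|$ for $|z|^2\ge\alpha$, and $2mu(z)+k\log(1-|z|^2)=-\eta(m)$ for $|z|^2\le\alpha$. Put $\tau(z)=e^{mu(z)+\eta(m)/2}(1-|z|^2)^{k/2-1}$. By Stirling's formula and $n\le2mk$,
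\[\int_\D\tau\,dA\le\pi\log\frac1{1-\alpha}+\pi e^{\eta(m)/2}\frac{\Gamma(1+\frac m2)\Gamma(\frac k2)}{\Gamma(1+\frac n2)}\le\frac{\pi m}k+C\sqrt{\frac m{kn}}\le C\alpha m.\]

Let $\nu$ be the convolution of $\hat\mu_m$ with the uniform measure on the circle of radius $\delta=\sqrt\alpha/m$. By superharmonicity of $-\log|z|$,
\[-\sum_{i\ne j}\log|z_i-z_j|\ge m^2\energy(\nu)+m\log\delta.\]
Moreover $\energy(\nu)=\energy(\nu-\mu^\circ)-2\int u\,d\nu-\energy(\mu^\circ)$, and $\int u\,d\nu\le\int u\,d\hat\mu_m+\frac1m$. Theorem \ref{T:compare} gives $p_m\le q_1$, and so
\[p_m(\bz)\,e^{\frac{m^2}2\energy(\nu-\mu^\circ)}\le\gamma_1\cdots\gamma_m\,\delta^{-m/2}\exp\Big\{m-\frac12\int_0^m\eta\Big\}\prod_j\tau(z_j).\]
Stirling's formula gives $\gamma_j\le C\sqrt k\,e^{\eta(j)/2}$, and $k\le m/\alpha$. By concavity, $\sum_{j\le m}\eta(j)\le\int_0^m\eta+\frac12\eta(m)$, and $\eta(m)\le m\log\frac e\alpha$. Integrating over $\bz$,
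\begin{equation}\label{E:expmoment}
\E\,e^{\frac{m^2}2\energy(\nu-\mu^\circ)}\le\Big[C\Big(\frac m\alpha\Big)^{1/2}\alpha^{-1/4}\Big(\frac m{\sqrt\alpha}\Big)^{1/2}\alpha m\Big]^m=(Cm^2)^m.
\end{equation}

Let $\tilde\nu$ be the dilation of $\nu$ by $\alpha^{-1/2}$. Then $d_{BL}(\tilde\nu,\tilde\mu_m)\le\frac1m$ and $\energy(\tilde\nu-\mu_\alpha)=\energy(\nu-\mu^\circ)$. For compactly supported Lipschitz $\psi$, integration by parts and the Cauchy--Schwarz inequality give
\[\Big|\int\psi\,d(\tilde\nu-\mu_\alpha)\Big|^2\le\frac1{2\pi}\|\nabla\psi\|_2^2\;\energy(\tilde\nu-\mu_\alpha).\]
Let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $1$ on $\D$ and to $0$ outside $2\D$. Since $\mu_\alpha$ is supported in $\overline\D$, every $\psi$ with $|\psi|\le1$ satisfies
\[\Big|\int\psi\,d(\tilde\nu-\mu_\alpha)\Big|\le\Big|\int\psi\chi\,d(\tilde\nu-\mu_\alpha)\Big|+\Big|\int\chi\,d(\tilde\nu-\mu_\alpha)\Big|.\]
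Hence $d_{BL}(\tilde\mu_m,\mu_\alpha)^2\le C\energy(\nu-\mu^\circ)+2m^{-2}$. The theorem follows from \eqref{E:expmoment} and Markov's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bee} C.~W.~J. Beenakker. Random-matrix theory of quantum transport. \emph{Rev. Mod. Phys.}, 69:731--808, 1997.

\bibitem{BZ} G. Ben Arous and O. Zeitouni. Large deviations from the circular law. \emph{ESAIM Probab. Statist.}, 2:123--134, 1998.

\bibitem{Bro} P.~W. Brouwer. Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads. \emph{Phys. Rev. B}, 51:16878--16884, 1995.

\bibitem{CHM} D. Chafa\"i, A. Hardy, and M. Ma\"ida. Concentration for Coulomb gases and Coulomb transport inequalities. \emph{J. Funct. Anal.}, 275:1447--1483, 2018.

\bibitem{FK} J. Faraut and A. Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{For} P.~J. Forrester. \emph{Log-Gases and Random Matrices}. Princeton University Press, 2010.

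\bibitem{FS} Y.~V. Fyodorov and D.~V. Savin. Random matrix theory for chaotic wave scattering and transport. arXiv:2606.10957, 2026.

\bibitem{KiKo} M. Kieburg and H. K\"osters. Exact relation between singular value and eigenvalue statistics. \emph{Random Matrices Theory Appl.}, 5:1650015, 2016.

\bibitem{KK} R. Killip and R. Kozhan. Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices. \emph{Comm. Math. Phys.}, 349:991--1027, 2017.

\bibitem{LLN} Y. Li, M. Liu, and J. Najnudel. Bulk limits of the truncated circular beta ensembles. arXiv:2610.27753, 2026.

\bibitem{Mac} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, second edition, 1995.

\bibitem{MS} E. Meckes and K. Stewart. On the eigenvalues of truncations of random unitary matrices. arXiv:1811.08340, 2018.

\bibitem{PR} D. Petz and J. R\'effy. Large deviation for the empirical eigenvalue density of truncated Haar unitary matrices. \emph{Probab. Theory Related Fields}, 133:175--189, 2005.

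\bibitem{SS} E. Sandier and S. Serfaty. 2D Coulomb gases and the renormalized energy. \emph{Ann. Probab.}, 43:2026--2083, 2015.

\bibitem{XCR} Z. Xiao, Z. Chen, and S. Ryu. Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states. arXiv:2609.00164, 2026.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers. Truncations of random unitary matrices. \emph{J. Phys. A}, 33:2045--2057, 2000.

\end{thebibliography}

\end{document}
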